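# Submodular Maximization over a p-System and l Knapsacks: Ratio p + l/2 + O(1+√l) in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a fast algorithm lose for each additional budget? We study the maximization of a non-negative, possibly non-monotone submodular function over the intersection of a $p$-system and $l$ knapsacks. FANTOM achieves a ratio of about $2p+2l$, and the best previous ratio is $(1+\epsilon)(p+2l)+O(\sqrt{p+l})$. We give a deterministic algorithm, BEAM, with ratio

$$p+\frac l2+4+\min\Big\{\frac{9l}{p},\,6\sqrt l\Big\}.$$

It uses $n\cdot\mathrm{poly}(p,l,\log n,\log W)$ queries and operations, where $n$ is the number of elements and every nonzero cost is at least $1/W$ of its budget. The coefficient $1/2$ is optimal for such algorithms. When $l\to\infty$ and $l\le p\le 2^{o(l)}$, a ratio of $p+(1/2-\delta)l$ requires $n^{1+\Omega_\delta(1)}$ queries, even for randomized algorithms and the objective $|S|$.

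## 1. Introduction

A summary of a large collection should represent the collection without repeating itself. Scores that reward representation and penalize repetition are often submodular but not monotone. A summary must also respect its user's limits. Quotas on categories can be expressed by a $p$-system $\mathcal I$, and each limited resource, such as money or time, by a knapsack. This leads to the problem

$$\max_{S\subseteq E} f(S)\quad\text{s.t.}\quad S\in\mathcal I,\qquad c_i(S)\le 1\ \ (1\le i\le l). \tag{1}$$

Mirzasoleiman, Badanidiyuru and Karbasi [2016] introduced FANTOM for this problem and proved the ratio $(1+\epsilon)(p+1)(2p+2l+1)/p$. Feldman, Harshaw and Karbasi [2023] lowered the coefficient of $p$ to one, which is optimal with polynomially many queries. The right coefficient of $l$ in nearly linear time remained unknown. The best values were $2$ in general and $7/4$ for monotone objectives [Li et al., 2022].

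We show that it is $1/2$. Suppose every nonzero cost is at least $1/W$, and call an algorithm *fast* if it makes $n\cdot\mathrm{poly}(p,l,\log n,\log W)$ queries. Write

$$\Gamma=4+\min\{9l/p,\ 6\sqrt l\}.$$

- **Algorithm.** BEAM (Barrier, Element prices And Majority) is fast and deterministic, and has ratio $p+l/2+\Gamma$ for all $p$ and $l$. When $l\le p$, this is at most $p+l/2+13$.
- **Lower bound.** For fixed $\delta>0$, no fast algorithm has ratio $p+(1/2-\delta)l$ in the range $l\to\infty$, $l\le p\le 2^{o(l)}$. In this range the best ratio of a fast algorithm is therefore $p+(1/2\pm o(1))\,l$.

The same analysis gives the three further trade-offs in Table 1. We do not claim that $l/2$ is optimal when $l$ is much larger than $p$. Our results are theoretical, and the polynomial overhead of BEAM is large.

## 2. Related Work

| Constraint | Reference | Ratio | Queries |
|---|---|---|---|
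| $p$-system + $l$ knapsacks | Mirzasoleiman et al. [2016] | $(1+\epsilon)(p+1)(2p+2l+1)/p$ | $\tilde O(nr)$ |
| same | Feldman et al. [2023] | $(1+\epsilon)(p+2l)+O(\sqrt{p+l})$ | $\tilde O(n)$ |
| same, monotone $f$ only | Li et al. [2022] | $(1+\epsilon)(p+7l/4+1)$ | $\tilde O(n)$ |
| $p$ matroids + $l$ knapsacks | Gu et al. [2023] | $(1+\epsilon)(p+l+3+2\sqrt{l+1})$ | $\tilde O(n^2)$ |
| $p$-system + $l$ knapsacks | **Theorem 4.5** | $\boldsymbol{p+l/2+\Gamma}$ | $\tilde O(n\log W)$ |
| same | Theorem 4.5 | $p+l/(h+1)+\Gamma$ | $\tilde O(n^h\log W)$ |
| same | Proposition 4.6(a) | $p+l+\Gamma$ | $\tilde O(n)$ |
| same | Proposition 4.6(b) | $p+\Gamma$ | $\tilde O(n)\cdot O((p+l)\log W)^l$ |

*Table 1. Here $r$ is the largest size of a feasible set, $h\ge1$ is an integer, and $\tilde O$ hides factors polynomial in $p$, $l$, $1/\epsilon$ and $\log n$.*

**Constrained monotone submodular maximization:** Greedy has ratio $p+1$ on a $p$-system [Fisher et al., 1978]. Badanidiyuru and Vondrák [2014] handled $l$ additional knapsacks in nearly linear time with ratio $p+2l+1+\epsilon$. Li et al. [2022] improved this, and noted that $p+l+1$ is attainable in roughly cubic time. For $p$-matchoids and $l\le p$, Badanidiyuru et al. [2020] obtain $p+1+\epsilon$ in time $\tilde O(n^3r^2)$.

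**Constrained non-monotone submodular maximization:** Gupta et al. [2010] introduced repeated greedy runs that produce disjoint solutions. FANTOM and the algorithms of Feldman et al. [2023] and Gu et al. [2023] also build disjoint solutions. Without knapsacks, Feldman et al. obtain $p+O(\sqrt p)$ and show that polynomially many queries cannot beat $p+1/2$. Aggarwal [2026] obtains $p+(1+o(1))\log p$ in expectation, even in one random-order pass.

For intersections of matroids, two results are incomparable with ours. Chekuri et al. [2014] obtain $p/0.19+\epsilon$ for constant $l$. Feldman and Ward [2026] obtain a coefficient of $p$ below one when $l=0$.

**Techniques that we borrow:** Decreasing thresholds are due to Badanidiyuru and Vondrák [2014], and our charging argument is the classical one for $p$-systems. Exponential penalties are standard for packing constraints [Awerbuch et al., 1993; Azar and Gamzu, 2012]. Badanidiyuru et al. [2020] use a different barrier within local search. Our prices follow the multiplicative weights method [Arora et al., 2012], and Aggarwal [2026] also lets elements compete again at a discount. Rounding the space that an item leaves free appears in Doron-Arad et al. [2024].

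We also use partial enumeration [Sviridenko, 2004] and the fact that tournaments have small dominating sets (see Megiddo and Vishkin [1988]). Avdiukhin et al. [2019] hide a valuable pair to prove a query lower bound for one knapsack. To our knowledge, the majority rule for seeds, its analysis, and the matching hard instance are new.

## 3. Problem Statement

Let $|E|=n\ge2$. We write $S+e$ for $S\cup\{e\}$ and $f(e\mid S)$ for $f(S+e)-f(S)$. Functions on elements are extended to sets by summation. The objective $f:2^E\to\mathbb R_{\ge0}$ is *submodular*: $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$.

Let $\mathcal I$ be a nonempty family of *independent* sets, closed under taking subsets. A *base* of $X\subseteq E$ is a maximal independent subset of $X$. For $p\ge 1$, the family is a *$p$-system* if $|A|\le p|B|$ for any two bases $A,B$ of any $X\subseteq E$.

A set is *feasible* if it satisfies all constraints in (1). We assume that all singletons are feasible and that every nonzero cost is at least $1/W$, where $W\ge2$. Costs are explicit, while $f$ and $\mathcal I$ are accessed through oracles. Operations on real numbers, including exponentiation, take unit time. The *ratio* of an algorithm bounds the optimum divided by the (expected) value returned.

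Let $M=\max_{|S|\le1}f(S)$. The optimum is at most $nM$, so we assume $M>0$. We use two known facts.

**Fact 3.1.** *If $S,A\in\mathcal I$ and $S+a\notin\mathcal I$ for every $a\in A$, then $|A|\le p|S|$.*

Indeed, $S$ is a base of $S\cup A$, and $A$ extends to another base.

**Fact 3.2** [Buchbinder et al., 2014, Lemma 2.2]. *If $F$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $y$, then $\mathbb E F(X)\ge(1-y)F(\emptyset)$.*

## 4. Our Algorithm: BEAM

The algorithm has four parts. The first runs greedy on $f$ minus a barrier that prevents overflow. The second repeats greedy with prices that keep any element from being chosen too often, which deals with non-monotonicity. These two parts can lose one large optimal element per knapsack. The third part chooses a first element that leaves room for these elements in at least half of the knapsacks. The fourth searches over the parameters. All proofs are in Appendix A.

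Fix a real $k\ge p$, an accuracy $0<\epsilon\le1/10$, and a target value $V>M$. Put

$$\kappa=(1+\epsilon)k,\qquad \beta=1+\frac k2,\qquad \rho=k+1+\frac{8l}{k+4}.$$

### 4.1. Greedy with a Barrier (GB)

Let $G$ be a feasible set of guessed elements. In the nearly linear version, $G=\emptyset$. Define residual costs by $\bar c_i(e)=c_i(e)/(1-c_i(G))$ for $e\notin G$, and $\bar c_i(e)=0$ for $e\in G$. Given *scales* $\sigma\in[0,1/2]^l$, define *weights*

$$a_i(e)=\min\{1,\ \bar c_i(e)/\sigma_i\}.$$

Here $0/0=0$ and $x/0=\infty$ for $x>0$. The barrier, the net value and the candidate set are

$$\Phi(S)=\frac{2V}{\beta^2-1}\sum_{i=1}^l\big(\beta^{a_i(S)}-1\big),\qquad g=f-\Phi,\qquad N=\{e:\bar c_i(e)\le1-\sigma_i\ \ \forall i\}.$$

A *plan* is a triple $(G,H,\sigma)$ in which $H$ is feasible and $G\subseteq H\subseteq N$.

> **Algorithm 1: GB**
>
> **Input:** a target $V$, a plan, and prices $\pi:E\to\mathbb R_{\ge0}$ that vanish on $H$.
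>
> 1. Set $S=H$.
> 2. For $j=1,\dots,\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$, scan $N\setminus S$. Add $e$ to $S$ if $S+e$ is feasible and $g(e\mid S)-\pi(e)\ge V/(1+\epsilon)^j$.
> 3. Return $S$.

The next definition measures how much of a solution $O$ a plan gives up.

**Definition 4.1.** Let $O\supseteq G$ be feasible, with $a_i(O)\le2(1+\epsilon)$ for all $i$. The plan has *deficit at most $\Lambda$ for $O$* if there exist

- an ordering $s_1,s_2,\dots$ of $H$ whose gains $\Delta_j=g(s_j\mid\{s_1,\dots,s_{j-1}\})$ are non-negative, and
- numbers $x(o)\ge0$ for $o\in O\setminus H$, with sum at most $\Lambda$,

such that every $o\in O\setminus H$ satisfies:

**(D1)** $g(o\mid H)-x(o)\le(1+\epsilon)\Delta_j$ for all $j\le|H|$;

**(D2)** $g(o\mid H)\le x(o)$ if $o\notin N$ and $H+o\in\mathcal I$.

**Theorem 4.2.** *If the plan has deficit at most $\Lambda$ for $O$, and GB returns $S$ with $f(S)<V$, then*

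$$f(S\cup O)\le(1+\epsilon)\rho V+\Lambda+\pi(E\setminus S)-\kappa\,\pi(S).$$

### 4.2. Iterated Greedy with Prices (IGP)

FANTOM deletes the elements of each greedy solution before computing the next one. We keep them and raise their prices. The update is chosen so that the two price terms in Theorem 4.2 telescope.

> **Algorithm 2: IGP**
>
> **Input:** a target $V$ and a plan.
>
> 1. Set $\pi(e)=V/n$ for $e\notin H$, and $\pi(e)=0$ for $e\in H$.
> 2. For $t=1,\dots,T=\lceil(\kappa+\ln 2n)/\epsilon^2\rceil$:
>    - Let $S_t$ be the output of GB with prices $\pi$.
>    - Multiply $\pi(e)$ by $1+\epsilon$ if $e\in S_t$, and by $1-\epsilon/\kappa$ otherwise.
> 3. Return the best $S_t$.

**Theorem 4.3.** *If the plan has deficit at most $\Lambda$ for $O$, and IGP returns a set of value below $V$, then*

$$(1-2\epsilon)\frac{k}{k+1}\,f(O\cup H)\le(1+2\epsilon)\rho V+\Lambda.$$

### 4.3. Majority Seeds (MS)

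An element of an optimal solution leaves room for all the other optimal elements, but guessing it costs a factor of $n$. We look for a substitute. Say that $s$ *beats* $e$ if $c_i(s)>c_i(e)$ for at most $l/2$ indices $i$. In particular, every element beats itself.

> **Algorithm 3: MS**
>
> **Input:** a pool $P\subseteq E$.
>
> 1. Set $L=\emptyset$.
> 2. Repeat $\lceil1/\epsilon\rceil$ times: set $R=P\setminus L$, and while $R\ne\emptyset$:
>    - Choose $s\in R$ minimizing $\sum_i|\{e\in R:c_i(e)<c_i(s)\}|$.
>    - Add $s$ to $L$, and delete from $R$ every element that $s$ beats.
> 3. Return $L$.

**Theorem 4.4.** *MS returns $O((l+1)\epsilon^{-1}\log n)$ elements. For every set $O$ and every $o\in O\cap P$, some $s\in L$ beats $o$ and satisfies $f(O+s)\ge(1-\epsilon)f(O)$.*

### 4.4. BEAM

Let $\Sigma$ consist of $0$, $1/2$, and all numbers $(1+\epsilon)^j/W\le1/2$ with integer $j\ge0$.

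> **Algorithm 4: BEAM**
>
> **Input:** an instance of (1), the parameters $k,\epsilon$, and an integer $h\ge1$.
>
> 1. Evaluate $f$ on all feasible sets of size at most $h$.
> 2. For each $V=(1+\epsilon)^jM$ with $1\le j\le1+\log_{1+\epsilon}n$, and each feasible $G$ with $|G|=h-1$ and $D:=V-f(G)>0$:
>    - **(A)** Run IGP on $(G,G,\sigma)$ with all scales equal to $1/2$.
>    - **(B)** For each $\sigma\in\Sigma^l$ with at most one entry different from $1/2$, and each $u\in\{(1+\epsilon)^jD/2:j\ge0\}$ with $u<D$:
>      - Let $P=\{e\in N\setminus G:\ G+e\in\mathcal I,\ g(e\mid G)\ge u\}$.
>      - For each $s\in\mathrm{MS}(P)$, evaluate all feasible sets $G+s+e$ and run IGP on $(G,G+s,\sigma)$.
> 3. Return the best feasible set evaluated.

**Theorem 4.5.** *For every non-negative submodular $f$, BEAM has ratio*

$$(1+9\epsilon)\,\frac{k+1}{k}\Big(k+1+\frac{l}{h+1}+\frac{8l}{k+4}\Big). \tag{2}$$

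*It makes*

$$O\big(n^h(l+1)^2(k+\log n)\,\epsilon^{-7}\log^3(n/\epsilon)\log W\big)$$

*queries, and its operation count is at most $O(l+1)$ times this bound. For $k=\max\{p,3\sqrt l\}$ and a suitable $\epsilon=\Theta(1/(p+l))$, the ratio is at most $p+l/(h+1)+\Gamma$.*

Our main algorithmic result is the case $h=1$. Two variants follow from the same proof.

**Proposition 4.6.** *(a) Without step (B), the bound (2) holds with $l/h$ in place of $l/(h+1)$. The number of queries is $O(n^h(k+\log n)\epsilon^{-4}\log^2(n/\epsilon))$, independently of $W$.*

*(b) Let $h=1$, omit step (B), and run step (A) for every $\sigma\in\Sigma^l$. Then (2) holds without the term $l/(h+1)$. The query bound is $|\Sigma|^l=O(\epsilon^{-1}\log W)^l$ times that in (a).*

## 5. A Bad Example for Every Fast Algorithm

The loss of half the knapsacks in Section 4.3 cannot be avoided.

**Theorem 5.1.** *For every $\delta\in(0,1/2)$ there are $\gamma>0$ and $l_0$ with the following property. For all integers $p\ge l\ge l_0$, there is a ground set of size $n\ge2^{\gamma l}$ with $l$ knapsacks and $\log W=O(l\log p)$. On this ground set, any randomized algorithm with ratio $p+(1/2-\delta)l$ for $f(S)=|S|$ and all $p$-systems makes at least*

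$$\frac{n^{1+\gamma}}{48p^4}-1$$

*independence queries in the worst case.*

If $p\le2^{o(l)}$, then $p$, $l$ and $\log W$ are all $n^{o(1)}$, so no fast algorithm attains this ratio.

The instance hides a string in an optimal solution $O$. Where an element disagrees with the string, knapsacks separate it from part of $O$. Where it agrees on a whole block, it forms independent pairs with part of $O$, but these pairs are hard to find. The $p$-system has to block only the rest of $O$. We give the construction here and the analysis in Appendix B.

**Parameters.** Put

$$b=\lceil3/\delta\rceil,\qquad m=\Big\lfloor\frac{l}{2b+2}\Big\rfloor,\qquad d=(b-1)\big(m-\lfloor m/b\rfloor\big),\qquad r=p+d.$$

Then $(b-2)m\le d\le bm$. For sufficiently large $l_0$, it follows that

$$3bm\le r\le2p,\qquad d\ge(1/2-\delta)l+1. \tag{3}$$

Choose a prime $q\in[m,2m]$. Let $\mathcal C\subseteq\{0,\dots,q-1\}^m$ be the Reed–Solomon code of polynomials of degree at most $\lfloor m/b\rfloor$. It has $Q=q^{\lfloor m/b\rfloor+1}$ words, and distinct words differ in at least $m-\lfloor m/b\rfloor$ positions.

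**Elements.** There are $r$ types. Each type is *blind* to one block $v\in[b]$ and *sees* the other blocks. For each $v\in[b]$ and $j\in[m]$, there are:

- two *guard* types $(v,j,+)$ and $(v,j,-)$, each blind to some block other than $v$;
- one *witness* type $(v,j,0)$, blind to $v$.

The other $r-3bm$ types have arbitrary blind blocks. An element $e$ consists of a type and a tuple $(e^1,\dots,e^b)\in\mathcal C^b$. Thus $n=rQ^b$.

**Knapsacks.** There is one knapsack for each guard type. The other $l-2bm$ knapsacks have zero costs. Elements blind to $v$ cost zero in the knapsacks $(v,j,\pm)$. An element that sees $v$ has *level* $\lambda=1+e^v_j$ in knapsack $(v,j,+)$, and level $\lambda=q-e^v_j$ in knapsack $(v,j,-)$. Its cost is

$$\begin{cases}1-(r-1)r^{-\lambda}&\text{if its type is the guard of this knapsack,}\\ r^{-\lambda}&\text{otherwise.}\end{cases}$$

In both cases the cost lies in $[r^{-\lambda},1]$, so we can take $W=r^q$.

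**The hidden solution.** Choose $z\in\mathcal C^b$ uniformly. The set $O$ contains one element of each type. This element carries $z^v$ in every block $v$ that it sees, and an independent uniform codeword in its blind block.

**The $p$-system.** Let $\mathcal I_0$ consist of all sets of size at most one and all pairs that violate a knapsack. The family $\mathcal I$ consists of:

1. the sets in $\mathcal I_0$;
2. all subsets of $O$;
3. all pairs $\{o,e\}$ in which $o\in O$, the element $e$ sees the blind block $v$ of $o$, and $e^v=z^v$.

## 6. Conclusion

A deterministic fast algorithm achieves $p+l/2+O(1+\min\{l/p,\sqrt l\})$ for non-monotone submodular maximization over a $p$-system and $l$ knapsacks. This is optimal up to $o(l)$ when $l\to\infty$ and $l\le p\le2^{o(l)}$. We leave open the best ratio for $l\gg p$, the best additive constant, and whether $l/2$ can be reached with a nearly linear query bound independent of $W$.

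## Appendix A. Analysis of BEAM

**Lemma A.1.** *The barrier has the following properties.*

*(a) Its marginals are non-negative, and $g$ is submodular.*

*(b) Fix $i$. If $\Phi(S)<2V$ and $\bar c_i(e)\le1-\sigma_i$ for all $e\in S$, then $c_i(S\cup G)\le1$.*

*(c) If $a_i(O)\le2(1+\epsilon)$ for all $i$, then for every $S$,*

$$\sum_{o\in O\setminus S}\Phi(o\mid S)\le\kappa\,\Phi(S)+(1+\epsilon)\frac{8lV}{k+4}.$$

*Proof.* Put $C=2V/(\beta^2-1)$. For $e\notin S$,

$$\Phi(e\mid S)=C\sum_i\beta^{a_i(S)}\big(\beta^{a_i(e)}-1\big).$$

This is non-negative and nondecreasing in $S$, which proves (a).

For (b), the bound $\Phi(S)<2V$ gives $a_i(S)<2$. Every element of weight below one has $\bar c_i(e)=\sigma_ia_i(e)$, also when $\sigma_i=0$. If all weights in $S$ are below one, then $\bar c_i(S)\le2\sigma_i\le1$. Otherwise one element has weight one and the others have total weight below one. Then $\bar c_i(S)\le(1-\sigma_i)+\sigma_i=1$. In both cases $c_i(S\cup G)\le1$.

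For (c), convexity gives $\beta^a-1\le ak/2$ for $a\in[0,1]$. The sum is therefore at most

$$\kappa C\sum_i\beta^{a_i(S)}=\kappa\,\Phi(S)+\kappa Cl.$$

Finally, $kC=2Vk/(k+k^2/4)=8V/(k+4)$. ∎

### Proof of Theorem 4.2

Write $g_\pi=g-\pi$, which is submodular. Both $f$ and $g_\pi$ increase during GB, and $g_\pi(H)\ge f(\emptyset)\ge0$. So every intermediate set $S'$ has $f(S')<V$ and $g_\pi(S')\ge0$. If $e\in N$ has $g_\pi(e\mid S')>0$, then

$$\Phi(S'+e)<f(S'+e)\le f(S')+f(\{e\})<2V.$$

By Lemma A.1(b), $S'+e$ satisfies every knapsack. Hence any element rejected by GB fails either the independence test or the threshold test.

List $S$ as $s_1,s_2,\dots$, starting with $H$ in the order of Definition 4.1 and continuing in order of insertion. Let $S_j$ be the first $j$ elements. Put $\Delta_j=g_\pi(s_j\mid S_{j-1})\ge0$, which agrees with Definition 4.1 on $H$, and put $\Delta_{|S|+1}=0$. For $o\in O\setminus S$, define

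$$w(o)=g_\pi(o\mid S)-x(o)-\epsilon V/n.$$

We claim that, for $0\le j\le|S|$,

$$S_j+o\in\mathcal I\quad\Longrightarrow\quad w(o)\le(1+\epsilon)\Delta_{j+1}. \tag{4}$$

Since $w(o)\le g(o\mid H)-x(o)$, the claim follows from (D1) if $j<|H|$. It follows from (D2) if $j\ge|H|$ and $o\notin N$. Suppose now that $j\ge|H|$ and $o\in N$.

- If $j=|S|$, then $o$ failed the last threshold, which is at most $\epsilon V/n$. So $w(o)\le0$.
- Otherwise, let $\tau\le\Delta_{j+1}$ be the threshold at which $s_{j+1}$ was added. If there was a previous pass, then $o$ failed its threshold, so $g_\pi(o\mid S_j)<(1+\epsilon)\tau$. In the first pass the same bound holds because $f(\{o\})<V=(1+\epsilon)\tau$.

This proves (4).

For $\theta>0$, let $j$ be the least index with $(1+\epsilon)\Delta_{j+1}<\theta$. By (4) and Fact 3.1,

$$|\{o:w(o)\ge\theta\}|\le pj\le p\,|\{i:(1+\epsilon)\Delta_i\ge\theta\}|.$$

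Integrating over $\theta>0$ gives $\sum_o w(o)\le(1+\epsilon)p\sum_j\Delta_j\le\kappa\,g_\pi(S)$. Therefore

$$\sum_{o\in O\setminus S}g_\pi(o\mid S)\le\kappa\big(f(S)-\Phi(S)-\pi(S)\big)+\Lambda+\epsilon V.$$

By submodularity,

$$f(S\cup O)\le f(S)+\sum_{o\in O\setminus S}\big(g_\pi(o\mid S)+\Phi(o\mid S)+\pi(o)\big).$$

Substitute the preceding bound and Lemma A.1(c). The terms $\kappa\Phi(S)$ cancel, and $(\kappa+1)f(S)+\epsilon V\le(1+\epsilon)(k+1)V$. Since $\pi(O\setminus S)\le\pi(E\setminus S)$, the theorem follows. ∎

### Proof of Theorem 4.3

Let $\pi_t$ be the prices in round $t$. The update rule gives

$$\pi_t(E\setminus S_t)-\kappa\,\pi_t(S_t)=\frac{\kappa}{\epsilon}\big(\pi_t(E)-\pi_{t+1}(E)\big).$$

The sum of these terms over all rounds is at most $\kappa V/\epsilon\le\epsilon VT$. Averaging Theorem 4.2, we obtain

$$\frac1T\sum_t f(S_t\cup O)\le(1+2\epsilon)\rho V+\Lambda. \tag{5}$$

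An element $e\notin H$ can be chosen only when its price is below $V$. Its price therefore never exceeds $2V$. If it is chosen in $yT$ rounds, then

$$(1+\epsilon)^{yT}(1-\epsilon/\kappa)^{(1-y)T}\le2n.$$

We have $\ln(1+\epsilon)\ge\epsilon-\epsilon^2$ and $-\ln(1-\epsilon/\kappa)\le\epsilon/(\kappa-\epsilon)\le\epsilon/k$. Also $\ln 2n\le\epsilon^2T$. Taking logarithms gives $y\le2\epsilon+(1-y)/k$, that is,

$$1-y\ge(1-2\epsilon)\frac{k}{k+1}.$$

Apply Fact 3.2 to $F(X)=f(O\cup H\cup X)$ and $X=S_t\setminus H$, with $t$ uniform. Together with (5), this proves the theorem. ∎

### Proof of Theorem 4.4

The minimized score has average at most $l|R|/2$ over $s\in R$. Each element that $s$ does not beat contributes at least $(l+1)/2$ to the score of $s$. So at most $|R|\,l/(l+1)$ elements survive a step, and each repetition takes $O((l+1)\log n)$ steps.

If $o\in L$, take $s=o$. Otherwise, each of the $K=\lceil1/\epsilon\rceil$ repetitions adds to $L$ a new element that beats $o$. Call these elements $s_1,\dots,s_K$. By submodularity and non-negativity,

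$$\sum_{j=1}^K f(s_j\mid O)\ge f(O\cup\{s_1,\dots,s_K\})-f(O)\ge-f(O).$$

Some $s_j$ therefore has $f(s_j\mid O)\ge-\epsilon f(O)$. ∎

### Proof of Theorem 4.5

Let $O$ be optimal. We may assume $|O|>h$, since otherwise step 1 finds it. Let $A$ be the value returned. As $M\le A\le nM$, BEAM tries a target with

$$A<V\le(1+\epsilon)A.$$

Fix this target. Every feasible set that BEAM evaluates has value below $V$.

Build $G\subseteq O$ by choosing, $h-1$ times, a remaining element of $O$ with the largest marginal. Put $\mu=\max_{o\in O\setminus G}f(o\mid G)$ and $D=V-f(G)$. Optimality gives $f(o\mid G)\ge f(o\mid O\setminus\{o\})\ge0$, so $\mu\ge0$. Each element of $G$ had gain at least $\mu$ when chosen, and step 1 evaluates every $G+o$. Hence

$$\mu<D\le V-(h-1)\mu. \tag{6}$$

We order every set $H\supseteq G$ by starting with $G$ in this greedy order. The barrier vanishes on subsets of $G$, and $g(o\mid H)\le\mu$ for $o\in O\setminus H$. So (D1) holds automatically for $j\le|G|$.

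Say that $o\in O\setminus G$ *owns* knapsack $i$ if $\bar c_i(o)>1/2$. Since $\bar c_i(O)\le1$, each knapsack has at most one owner.

**Step 1: admissible scales.** The scale $\sigma_i=1/2$ always gives $a_i(O)\le2$.

If $o$ owns $i$, let $\sigma_i^*$ be the largest member of $\Sigma$ that is at most $1-\bar c_i(o)$. If $1-\bar c_i(o)<1/W$, all other elements of $O$ have residual cost zero in this knapsack. Otherwise $1-\bar c_i(o)\le(1+\epsilon)\sigma_i^*$. In both cases $\bar c_i(O\setminus\{o\})\le(1+\epsilon)\sigma_i^*$. Thus the scale $\sigma_i^*$ gives

$$a_i(O)\le2+\epsilon,\qquad \bar c_i(e)\le1-\sigma_i^*\quad\text{for all }e\in O. \tag{7}$$

**Step 2: the plan in (A).** Let $\hat g$ be the net value when all scales equal $1/2$. Elements of $O$ that own nothing belong to $N$. Set $x(o)=\max\{0,\hat g(o\mid G)\}$ for owners, and $x(o)=0$ for the others. This satisfies (D2), so the plan has deficit at most $l\mu$.

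Suppose in addition that $\hat g(o\mid G)\le D/2$ for every $o\in O\setminus G$ that owns at most one knapsack. An owner of two or more knapsacks has $x(o)\le\mu<D$. Every owner then costs at most $D/2$ per knapsack owned, and the deficit is at most $lD/2$.

**Step 3: a plan in (B).** Suppose that this additional assumption fails. Among the elements of $O\setminus G$ that own at most one knapsack, let $o^*$ maximize $\hat g(o\mid G)$. Call the maximum $u^*$. Then $D/2<u^*<D$.

If $o^*$ owns a knapsack $i$, set $\sigma_i=\sigma_i^*$. Set all other scales to $1/2$. By Step 1, the weights of $O$ satisfy Definition 4.1, and $N$ contains $o^*$ and all non-owners in $O$. Lowering the scale can only increase weights, and it does not change the weights of $o^*$. Hence $g(o\mid G)\le\hat g(o\mid G)$ for all $o$, with equality for $o^*$.

BEAM tries this $\sigma$ together with a value $u\ge D/2$ such that $u\le u^*<(1+\epsilon)u$. The resulting pool contains $o^*$. By Theorem 4.4, BEAM uses a seed $s$ that beats $o^*$ and satisfies $f(O+s)\ge(1-\epsilon)f(O)$. Put $H=G+s$. The last gain of $H$ is $g(s\mid G)\ge u$, and so

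$$V-f(H)\le D-u. \tag{8}$$

Call knapsack $i$ *lost* if $c_i(s)>c_i(o^*)$. Give each lost knapsack a credit of $(1+\epsilon)u$, and each other knapsack a credit of $D-u$. Let $x(o)$ be the total credit of the knapsacks that $o$ owns. At most $l/2$ knapsacks are lost, and $0<D-u\le u$. Therefore

$$\sum_o x(o)\le\frac l2(1+\epsilon)u+\frac l2(D-u)\le(1+\epsilon)\frac{lD}{2}.$$

*Checking (D1) for the last gain.* If $o$ owns at most one knapsack, then $g(o\mid H)\le u^*<(1+\epsilon)u$. Otherwise $g(o\mid H)-x(o)\le D-(D-u)=u$.

*Checking (D2).* Let $o\in O\setminus H$ satisfy $o\notin N$ and $H+o\in\mathcal I$. Then $o$ is an owner and $o\ne o^*$. There are three cases.

- *$o$ owns exactly one knapsack, and it is lost.* Then $x(o)=(1+\epsilon)u>u^*\ge g(o\mid H)$.
- *$o$ owns a lost knapsack and at least one more.* Then $x(o)\ge u+(D-u)=D>g(o\mid H)$.
- *$o$ owns no lost knapsack.* We may assume $g(o\mid H)>0$. For each knapsack $i$ that $o$ owns,
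  $$\bar c_i(s)+\bar c_i(o)\le\bar c_i(o^*)+\bar c_i(o)\le1.$$
  Moreover, $g(H+o)>g(H)\ge0$ gives $\Phi(H+o)<f(H+o)\le f(H)+f(\{o\})<2V$. By Lemma A.1(b), $H+o$ also satisfies the knapsacks that $o$ does not own. So $H+o$ is feasible, and step (B) evaluates it. By (8),
  $$g(o\mid H)\le f(o\mid H)<V-f(H)\le D-u\le x(o).$$

This plan therefore has deficit at most $(1+\epsilon)lD/2$.

**Step 4: the ratio.** By (6), $\min\{\mu,D/2\}\le V/(h+1)$. Steps 2 and 3 show that BEAM runs IGP on a plan with deficit at most $(1+\epsilon)lV/(h+1)$ and with $f(O\cup H)\ge(1-\epsilon)f(O)$. Theorem 4.3 and $V\le(1+\epsilon)A$ give

$$f(O)\le\frac{(1+\epsilon)(1+2\epsilon)}{(1-\epsilon)(1-2\epsilon)}\cdot\frac{k+1}{k}\Big(\rho+\frac{l}{h+1}\Big)A.$$

For $\epsilon\le1/10$, the first factor is at most $1+9\epsilon$. This proves (2). Next,

$$\frac{k+1}{k}\Big(\rho+\frac{l}{h+1}\Big)\le k+3+\frac{l}{h+1}+\frac{9l}{k}. \tag{9}$$

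For $k=\max\{p,3\sqrt l\}$, we have $k+9l/k\le p+\min\{9l/p,6\sqrt l\}$. A suitable $\epsilon=\Theta(1/(p+l))$ adds at most one to the ratio.

**Step 5: the running time.** BEAM tries

- $O(\epsilon^{-1}\log n)$ targets and at most $n^{h-1}$ sets $G$;
- $O((l+1)\epsilon^{-1}\log W)$ scale vectors and $O(1/\epsilon)$ values of $u$;
- $O((l+1)\epsilon^{-1}\log n)$ seeds for each pool.

Each call to IGP runs GB $O((k+\log n)/\epsilon^2)$ times, and each run makes $O(n\epsilon^{-1}\log(n/\epsilon))$ queries. The product is the stated bound. A knapsack test or a barrier marginal takes $O(l+1)$ operations. By sorting, MS takes $O((l+1)n\log n)$ operations per seed. ∎

### Proof of Proposition 4.6

Choose $O$, $V$ and $G$ as in the preceding proof.

For (a), Step 2 gives deficit at most $l\mu$, and (6) gives $\mu\le V/h$.

For (b), use the scale $\sigma_i^*$ in every owned knapsack and $1/2$ in the others. By (7), $O\subseteq N$, so the plan $(\emptyset,\emptyset,\sigma)$ has deficit zero.

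The ratios and query bounds follow as in Steps 4 and 5. Inequality (9) remains true when $l/(h+1)$ is replaced on both sides by $l/h$ or by zero, which gives the entries in Table 1. ∎

## Appendix B. Proof of Theorem 5.1

**The set $O$ is feasible.** In knapsack $(v,j,\pm)$, all elements of $O$ that see $v$ have the same level $\lambda$. The guard costs $1-(r-1)r^{-\lambda}$, and each of the other $r-1$ elements costs at most $r^{-\lambda}$. Since $O\in\mathcal I$, the optimum is $r$.

**Every $e\notin O$ forms an independent pair with at least $d$ elements of $O$.** Consider one of the $b-1$ blocks $v$ that $e$ sees.

If $e^v=z^v$, then $e$ forms an independent pair with each of the $m$ witnesses $(v,j,0)$ in $O$.

Otherwise $e^v_j\ne z^v_j$ for at least $m-\lfloor m/b\rfloor$ positions $j$. Fix such a position. In one of the two knapsacks $(v,j,\pm)$, the level of $e$ is below the level $\lambda$ of that knapsack's guard $o\in O$. The pair $\{e,o\}$ then costs at least

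$$r^{1-\lambda}+1-(r-1)r^{-\lambda}>1,$$

so it belongs to $\mathcal I_0\subseteq\mathcal I$.

Different blocks and positions give different elements of $O$. The total is at least $(b-1)(m-\lfloor m/b\rfloor)=d$.

**The family $\mathcal I$ is a $p$-system.** It is closed under subsets and contains all singletons. Let $A,B$ be bases of the same nonempty set. If $|B|\ge2$, then $|A|\le r\le p|B|$ by (3). If $|A|\le2$, then $|A|\le p|B|$ as well.

In the remaining case, $B=\{e\}$ and $|A|\ge3$, so $A\subseteq O$. By maximality of $B$, no element of $A\setminus\{e\}$ forms an independent pair with $e$. In particular, $e\notin O$. The preceding claim gives $|A|\le r-d=p$.

**Feasible pairs are hard to find.** We show that every fixed set $X$ satisfies

$$\Pr[X\in\mathcal I\setminus\mathcal I_0]\le3Q^{-(b+1)}. \tag{10}$$

We may assume $|X|\ge2$. A fixed element lies in $O$ with probability $Q^{-b}$. A second element of $O$ must have another type and must match that type's independent blind codeword. Hence $\Pr[X\subseteq O]\le Q^{-(b+1)}$.

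For a pair of the third kind in the definition of $\mathcal I$, there are two ways to assign the roles $o$ and $e$. Let $v$ be the blind block of $o$. The event $o\in O$ is independent of $z^v$. So each assignment succeeds with probability at most $Q^{-b}\cdot Q^{-1}$. This proves (10).

**The query bound.** Consider an algorithm with the stated ratio that makes at most $J$ independence queries. Fix its random bits and run it on $\mathcal I_0$, which is a $2$-system and hence a $p$-system. This determines at most $J$ queried sets and one output, none of which depends on $O$.

By (10), with probability at least $1-3(J+1)Q^{-(b+1)}$, none of these sets lies in $\mathcal I\setminus\mathcal I_0$. In that event the run on $\mathcal I$ is identical. Its output belongs to $\mathcal I_0$ and satisfies all knapsacks, so it has size at most one. Averaging over the random bits, the expected output size is at most

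$$1+3r(J+1)Q^{-(b+1)}.$$

By (3), the algorithm's ratio is at most $r-1$. Its expected output size is therefore at least $r/(r-1)>1+1/r$. Using $n=rQ^b$ and $r\le2p$, we conclude that

$$J+1\ge\frac{Q^{b+1}}{3r^2}=\frac{nQ}{3r^3}\ge\frac{n^{1+1/b}}{3r^4}\ge\frac{n^{1+1/b}}{48p^4}.$$

Finally, $n\ge Q^b\ge2^m\ge2^{l/(4b)}$ for large $l_0$, and $\log W=q\log r=O(l\log p)$. The theorem holds with $\gamma=1/(4b)$. ∎
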